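\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ii}{\mathrm{i}}

\title{Truncation and sharp velocity bounds for differential inclusions
with Cusco perturbations of maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We prove that an arbitrary maximal monotone operator in $\R^n$, perturbed by
a Lipschitz Cusco multifunction, can be truncated without losing any solution
issued from a given point of its domain. These solutions are therefore
locally Lipschitz, and the minimal section is controlled by a strong Lyapunov
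function. The proof rests on a pointwise bound for the minimal section by the
maximal function of the perturbation. This bound also yields maximal
$L^p$-regularity for $1\le p\le\infty$, and it holds in Hilbert spaces when
the domain has interior points. We determine the logarithm of its best
constant up to absolute factors.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper is about the speed of the solutions of the differential inclusion
\begin{equation}\label{di}
\dot x(t)\in F(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad
x(0)=x_0\in\overline{\dom A}.
\end{equation}
Here $A:\R^n\rightrightarrows\R^n$ is maximal monotone and $F$ is a Lipschitz
Cusco multifunction, so that its values are nonempty, convex and compact.
Invariant sets and Lyapunov pairs of \eqref{di} were characterized by Adly,
Hantoute and Nguyen \cite{AHN}. Their criterion for weak invariance, and
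several of their criteria for Lyapunov pairs, require the minimal section
$A^\circ$ to be locally bounded on the set under study. In general $A^\circ$
is unbounded, even near points of $\dom A$. We ask whether a solution can
actually see this unboundedness. \emph{Given $x_0\in\dom A$ and $T>0$, is
there a ball $\B_M$ such that every solution of \eqref{di} satisfies}
\begin{equation}\label{trunc}
\dot x(t)\in F(x(t))-A(x(t))\cap\B_M\quad\text{a.e. }t\in[0,T]\,?
\end{equation}

The answer is known to be positive for two classes of systems, for different
reasons. In the first class $A$ is a normal cone, and the reaction never needs
to exceed the applied force; see \cite{Co,Th} and the introduction of
\cite{AHN}. The same reasoning applies whenever $A^\circ$ is bounded on
bounded subsets of $\dom A$. Hypotheses of this kind are customary. They take
the form of a growth condition on $A^\circ$ in \cite{KM,ACM}, and of a
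condition on the part of $A$ that remains after removing the normal cone in
the recent works \cite{STD,CS}.

In the second class $A$ is arbitrary, but the perturbation is a single-valued
Lipschitz function of the state, or a function of time with bounded variation.
One then compares a solution with its translates in time \cite{Br}. This
gives no velocity bound for \eqref{di}, whose solutions satisfy
\begin{equation}\label{forced}
\dot x(t)\in f(t)-A(x(t))
\end{equation}
with a function $f$ that is only bounded and measurable. For integrable $f$,
B\'enilan and Brezis \cite{BB} (see also \cite[Chapter III]{Br}) proved that
the weak solutions of \eqref{forced} have bounded variation when $\dom A$ has
interior points, and are absolutely continuous in finite dimensions. For
subdifferentials there is also Brezis' $L^2$ estimate
\cite[Theorem 3.6]{Br}. The solutions of \eqref{di} are known to lie in
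$\dom A$ for $t>0$ (see \cite[Proposition 3.5]{AHN}), but this does not bound
$\|A^\circ\|$ along them, because that function is only lower semicontinuous.
We know of no earlier Lipschitz estimate for general $A$ and bounded
measurable $f$.

We show that the answer is positive for every $A$. Suppose that
$\|A^\circ\|\le\mu$ on a ball $\B(c,r)$ of the affine hull of $\dom A$; such a
ball always exists. We prove that a solution of \eqref{forced} which stays in
$\B(c,\kappa r)$, $\kappa\ge1$, satisfies at every time $t>0$
\begin{equation}\label{intro}
\|A^\circ(x(t))\|\le K\max\Big\{\mu,\
\min\Big\{\|A^\circ(x_0)\|,\frac rt\Big\},\
\sup_{0\le\tau<t}\frac1{t-\tau}\int_\tau^t\|f\|\Big\},
\end{equation}
where $K=(1+\kappa^2/n)^{66n}$. This constant has the right form: for $n\ge4$
and $\kappa\ge240$, the logarithm of the best $K$ lies between two absolute
multiples of
\[
n\log(1+\kappa^2/n).
\]
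Thus a bounded perturbation can amplify the velocity polynomially in $\kappa$
in a fixed dimension, and exponentially in $\kappa^2$ in high dimensions, but
no more than that.

Estimate \eqref{intro} has three consequences. First, for $x_0\in\dom A$ and
$1\le p\le\infty$, $f\in L^p$ implies $\dot x\in L^p$. Second, the estimate
holds with $K=e^{66\kappa^2}$ in any Hilbert space in which $\dom A$ has
interior points, and it follows that all weak solutions of \eqref{forced} are
then strong. Third, \eqref{di} has a strong Lyapunov function $V$ such that
$1+V$ is locally comparable to $1+\|A^\circ\|$. Its sublevel sets are strong
invariant, cover $\dom A$, and satisfy the boundedness hypothesis of
\cite{AHN}.

Section 2 fixes the notation and collects some classical inequalities. The
estimate and the regularity results are proved in Section 3. They are applied
to \eqref{di} in Section 4, and Section 5 contains the lower bound for the
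constant.

\section{Notation and classical tools}

In Sections 2 and 3, $H$ is a real Hilbert space and
$A:H\rightrightarrows H$ is maximal monotone. We write $\B(x,\rho)$ for a
closed ball, $\B_\rho:=\B(0,\rho)$, $\|S\|:=\sup_{v\in S}\|v\|$ and
$u^+:=\max\{u,0\}$. The projection onto a closed convex set $S$ is $\Pi_S$. We
put $A^\circ(x):=\Pi_{A(x)}(0)$ and
\[
\alpha(x):=\|A^\circ(x)\|\ \text{ if }x\in\dom A,\qquad
\alpha(x):=+\infty\ \text{ otherwise.}
\]
The graph of $A$ is sequentially strongly-weakly closed, so $\alpha$ is lower
semicontinuous (lsc).

Let $X$ be the closed linear span of $\dom A-\dom A$. Maximality gives
$A(x)+X^\perp=A(x)$, and hence $\Pi_X(A(x))=A(x)\cap X$. Our standing
hypothesis is that, for some $c\in\dom A$, $r>0$ and $\mu\ge0$,
\begin{equation}\label{H}
\alpha(c+u)\le\mu\qquad\forall u\in X\cap\B_r .
\end{equation}
A monotone operator is locally bounded at the interior points of its domain
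\cite{Ro}. Applied in $X$ to $u\mapsto A(c+u)\cap X$, this shows that
\eqref{H} holds as soon as $\dom A$ has an interior point relative to its
closed affine hull. In $\R^n$ the set $\dom A$ lies between a convex set and
its closure \cite[Theorem 12.41]{RW}. Therefore \emph{\eqref{H} is no
restriction when $H=\R^n$.}

We fix $d\in\{1,2,\dots,\infty\}$ with $\dim X\le d$, and for $\kappa\ge1$ we
set
\[
G_d(\kappa):=\Big(1+\frac{\kappa^2}d\Big)^d\quad(d<\infty),\qquad
G_\infty(\kappa):=e^{\kappa^2}.
\]
Note that $G_d(\kappa)\ge1+\kappa^2\ge2$.

Let $f\in L^1(s,t;H)$. A \emph{strong solution} of \eqref{forced} on $[s,t]$
is a function $x\in W^{1,1}(s,t;H)$ satisfying the inclusion a.e. Since
$\dot x\in X$, its \emph{reaction}
\[
w:=\Pi_Xf-\dot x
\]
satisfies $w\in A(x)\cap X$ a.e.; in particular $\|w\|\ge\alpha(x)$ a.e. A
\emph{weak solution} is a uniform limit of strong solutions whose forcing
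terms converge to $f$ in $L^1$. We use the following facts from
\cite[Chapter III]{Br}. There is exactly one weak solution for each initial
point in $\overline{\dom A}$. It is strong if the initial point lies in
$\dom A$ and $f$ is a step function. If $f=0$ and $x(s)\in\dom A$, it is
$\alpha(x(s))$-Lipschitz. Finally, weak solutions $x,y$ with forcing terms
$f,g$ satisfy
\begin{equation}\label{contr}
\|x(\tau)-y(\tau)\|\le\|x(s)-y(s)\|+\int_s^\tau\|f-g\|\qquad
\forall\tau\in[s,t].
\end{equation}

\begin{lemma}\label{l:compare}
Let $x$ be a strong solution of \eqref{forced} on $[s,t]$. If
$x(s)\in\dom A$, then for all $\tau\in[s,t]$
\begin{align}
\|x(\tau)-x(s)\|&\le\alpha(x(s))(\tau-s)+\int_s^\tau\|f\|,\label{head}\\
\|x(t)-x(\tau)\|&\le\alpha(x(s))(t-\tau)+2\int_s^t\|f\|.\label{tail}
\end{align}
In all cases,
\begin{equation}\label{speed}
\|\dot x\|\le\alpha(x)+\|f\|\quad\text{a.e.}
\end{equation}
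\end{lemma}

\begin{proof}
Let $y$ be the solution with forcing term $0$ and $y(s)=x(s)$. It is
$\alpha(x(s))$-Lipschitz, and $\|x(\tau)-y(\tau)\|\le\int_s^\tau\|f\|$ by
\eqref{contr}. This gives \eqref{head} and \eqref{tail}. For \eqref{speed},
apply \eqref{head} starting from a Lebesgue point of $\|f\|$ at which $x$ is
differentiable and belongs to $\dom A$.
\end{proof}

The next lemma is the classical inequality behind the variation estimate of
\cite{BB}.

\begin{lemma}\label{l:cone}
Let $\kappa\ge1$ and $R:=\kappa r$. For $x\in\B(c,R)$ and
$x^*\in A(x)\cap X$,
\begin{equation}\label{cone}
r\|x^*\|\le\langle x^*,x-c\rangle+2\mu R .
\end{equation}
The reaction of a strong solution $x:[s,t]\to\B(c,R)$ satisfies
\begin{equation}\label{length}
\int_s^t\|w\|\le\kappa\Big(\min\Big\{\frac R2,\|x(t)-x(s)\|\Big\}
+\int_s^t\|f\|+2\mu(t-s)\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $x^*\neq0$ put $z:=c+rx^*/\|x^*\|$. Monotonicity and \eqref{H} give
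\[
\langle x^*,x-z\rangle\ge\langle A^\circ(z),x-z\rangle\ge-2\mu R,
\]
which is \eqref{cone}. Along a solution we have
$\langle w,x-c\rangle\le R\|f\|-\frac12\frac{d}{d\tau}\|x-c\|^2$. Moreover,
\[
\tfrac12\|x(s)-c\|^2-\tfrac12\|x(t)-c\|^2\le R\min\{R/2,\|x(t)-x(s)\|\}.
\]
So \eqref{length} follows by integrating \eqref{cone} and dividing by $r$.
\end{proof}

\section{Velocity of the solutions}

In this section we estimate the solutions of
\[
\dot x(t)\in f(t)-A(x(t))
\]
under hypothesis \eqref{H}. The idea is as follows. Suppose that $\alpha$
climbs through many levels along a solution, and average the reaction from
the last exit from each level up to the present time. Monotonicity forces
these averages to make almost obtuse angles with each other. By \eqref{cone}
they also lie in a fixed circular cone, which has room for only a limited
number of such vectors.

We start with this last point. Part (i) below is the usual count for spherical
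codes, as in \cite{Ra}. Part (ii) is a stable version of the classical proof
that pairwise obtuse vectors in an open half-space are linearly independent.

\begin{lemma}\label{l:vectors}
Let $\delta>0$ and $\Lambda\ge2$, and let $e,v_1,\dots,v_N\in X\cap\B_1$
satisfy
\[
\langle v_i,e\rangle\ge\delta\quad\forall i,\qquad
\langle v_i,v_j\rangle\le3\Lambda^{-|i-j|}+\frac{\delta^2}2\quad\forall i\ne j .
\]
Then
\begin{itemize}
\item[(i)] $N\le14/\delta^2$;
\item[(ii)] if $N\ge2d$, then $N\Lambda\le96/\delta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $i$ we have
$\sum_{j\ne i}3\Lambda^{-|i-j|}\le6/(\Lambda-1)\le12/\Lambda\le6$. Hence
\[
N^2\delta^2\le\Big\|\sum_iv_i\Big\|^2\le7N+\frac{N^2\delta^2}2,
\]
which proves (i).

For (ii), let $\beta$ be an extreme point of the polytope
$\{\beta\in[-1,1]^N:\sum_i\beta_iv_i=0\}$. The vectors $v_i$ with
$|\beta_i|<1$ are linearly independent, so $\sum_i|\beta_i|\ge N-d\ge N/2$.
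After changing the sign of $\beta$ if necessary,
$p:=\sum_i\beta_i^+\ge\sum_j(-\beta_j)^+$, and then $p\ge N/4$. Put
\[
z:=\sum_i\beta_i^+v_i=\sum_j(-\beta_j)^+v_j .
\]
The two sums involve disjoint sets of indices. Taking their inner product, we
obtain
\[
p^2\delta^2\le\langle z,e\rangle^2\le\|z\|^2
\le\frac{12p}\Lambda+\frac{p^2\delta^2}2 .
\]
Thus $p\Lambda\le24/\delta^2$, and (ii) follows.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{t:main}
Assume \eqref{H}, and let $\kappa\ge1$ and $K:=G_d(\kappa)^{66}$. Let $s<t$,
and let $x:[s,t]\to\B(c,\kappa r)$ be a strong solution of \eqref{forced}.
Then
\begin{equation}\label{main}
\alpha(x(t))\le K\max\Big\{\mu,\
\min\Big\{\alpha(x(s)),\frac r{t-s}\Big\},\
\sup_{s\le\tau<t}\frac1{t-\tau}\int_\tau^t\|f\|\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the maximum in \eqref{main} is finite. Let $m$ be any
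larger number, and put $R:=\kappa r$ and $\delta:=1/(2\kappa)$. In particular,
\[
\int_\tau^t\|f\|\le m(t-\tau)\qquad\forall\tau\in[s,t].
\]
For an integer $N\ge1$ and a number $\Lambda\ge2$, to be chosen at the end,
define the levels
\[
M_0:=24\kappa^2m,\qquad M_j:=8\kappa^2\Lambda^{j-1}M_0\quad(1\le j\le N).
\]
There is a time in $[s,t]$ at which $\alpha(x)\le M_0$. This is clear if
$\alpha(x(s))<m$. Otherwise $r/(t-s)<m$, and by \eqref{length} the mean of
$\|w\|$ over $[s,t]$ is at most $\kappa(\kappa m/2+3m)<M_0$.

Suppose that $\alpha(x(t))>M_N$, the value $+\infty$ being allowed. Since
$\alpha$ is lsc, the times
\[
t_j:=\max\{\tau\in[s,t]:\alpha(x(\tau))\le M_j\},\qquad0\le j\le N,
\]
are well defined, and $t_0\le t_1\le\dots\le t_N<t$. Set
\[
h_j:=t-t_j,\qquad\ell_j:=\int_{t_j}^t\|w\|,\qquad
v_j:=\frac1{\ell_j}\int_{t_j}^tw\in X\cap\B_1 .
\]
The definition of $t_j$ gives
\begin{equation}\label{levels}
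\alpha(x(t_j))\le M_j,\qquad\|w\|>M_j\ \text{ a.e. on }(t_j,t),\qquad
0<h_j\le\frac{\ell_j}{M_j}.
\end{equation}

\medskip
\textbf{Claim 1.} With $e:=(x(t)-c)/R$, we have
$\langle v_j,e\rangle\ge\delta$ for $1\le j\le N$.

By \eqref{length} on $[t_0,t]$ and \eqref{levels},
\[
\ell_0\le\frac{\kappa^2r}2+3\kappa mh_0\le\frac{\kappa^2r}2+\frac{\ell_0}8,
\]
so that $\ell_0\le\kappa^2r$. For $\tau\in[t_1,t]$, inequality \eqref{tail} on
$[t_0,t]$ yields
\[
\|x(t)-x(\tau)\|\le M_0h_1+2mh_0
\le\Big(\frac{M_0}{M_1}+\frac{2m}{M_0}\Big)\ell_0
\le\Big(\frac18+\frac1{12}\Big)r\le\frac r4 .
\]
We combine this with \eqref{cone} and $\|w(\tau)\|>M_1\ge8\kappa m$. For a.e.
$\tau\in(t_1,t)$ we get
\[
\langle w(\tau),x(t)-c\rangle\ge\frac{3r}4\|w(\tau)\|-2mR
\ge\frac r2\|w(\tau)\|.
\]
Integration over $(t_j,t)$ proves the claim.

\medskip
\textbf{Claim 2.} For $1\le i<j\le N$, we have
$\langle v_i,v_j\rangle\le3\Lambda^{i-j}+\delta^2/2$.

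Fix $\tau\in(t_j,t)$ with $w(\tau)\in A(x(\tau))$. By the definition of $w$,
\[
\ell_iv_i=x(t_i)-x(\tau)+\zeta,\qquad\text{where}\quad
\zeta:=x(\tau)-x(t)+\int_{t_i}^t\Pi_Xf .
\]
Inequality \eqref{tail} on $[t_i,t]$, together with \eqref{levels} and
$\ell_j\le\ell_i$, shows that
\[
\|\zeta\|\le M_ih_j+3mh_i\le\Big(\frac{M_i}{M_j}+\frac{3m}{M_i}\Big)\ell_i .
\]
By \eqref{head}, $\|x(t_i)-x(\tau)\|\le(M_i+m)h_i\le2\ell_i$. The monotonicity
of $A$ then gives
\[
\langle w(\tau),x(t_i)-x(\tau)\rangle
\le\langle A^\circ(x(t_i)),x(t_i)-x(\tau)\rangle
\le2M_i\ell_i\le\frac{2M_i}{M_j}\,\ell_i\|w(\tau)\|.
\]
Adding the two contributions and dividing by $\ell_i$, we find
\[
\langle w(\tau),v_i\rangle\le\Big(\frac{3M_i}{M_j}+\frac{3m}{M_i}\Big)\|w(\tau)\|.
\]
Here $M_i/M_j=\Lambda^{i-j}$ and $3m/M_i\le3m/M_0=\delta^2/2$. Integration
over $(t_j,t)$ proves the claim.

\medskip
By the two claims and Lemma \ref{l:vectors}, we have $N\le56\kappa^2$, and
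also $N\Lambda\le384\kappa^2$ if $N\ge2d$. We now choose
\[
(N,\Lambda):=\begin{cases}
(\lfloor56\kappa^2\rfloor+1,\ 2)&\text{if }d\ge\kappa^2,\\
(2d,\ 200\kappa^2/d)&\text{if }d<\kappa^2 .
\end{cases}
\]
Either choice gives a contradiction. Therefore
\[
\alpha(x(t))\le M_N=192\kappa^4\Lambda^{N-1}m .
\]
Write $G:=G_d(\kappa)$, so that $192\kappa^4\le G^{10}$. In the first case
$2^{\kappa^2}\le G$, because $2^u\le1+u$ on $[0,1]$; hence
$\Lambda^{N-1}\le G^{56}$. In the second case $\Lambda\le(1+\kappa^2/d)^9$;
hence $\Lambda^{N-1}\le G^{18}$. Thus $\alpha(x(t))\le Km$, and we let $m$
decrease to the maximum in \eqref{main}.
\end{proof}

F. Riesz's rising sun decomposition turns the pointwise estimate into an
integral one, with a constant that does not depend on the exponent.

\begin{theorem}\label{t:Lp}
Assume \eqref{H}. Let $x:[0,T]\to\B(c,\kappa r)$, with $\kappa\ge1$, be a
strong solution of \eqref{forced} such that $x(0)=x_0\in\dom A$. Put
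$\lambda_0:=\max\{\mu,\alpha(x_0)\}$ and $K':=4\kappa G_d(\kappa)^{66}$. Then
\begin{equation}\label{major}
\int_0^T(\|\dot x\|-K'\lambda)^+\le K'\int_0^T(\|f\|-\lambda)^+\qquad
\forall\lambda\ge\lambda_0 .
\end{equation}
Consequently, for every $1\le p\le\infty$,
\begin{equation}\label{Lp}
\|\dot x\|_{L^p(0,T)}\le K'\big(\|f\|_{L^p(0,T)}+\lambda_0T^{1/p}\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\lambda\ge\lambda_0$, put $g(t):=\int_0^t(\|f\|-2\lambda)$, and let
\[
E:=\{t\in[0,T]:g(t)\le g(\tau)\ \ \forall\tau\in[0,t]\}.
\]
This set is closed and contains $0$. By Theorem \ref{t:main},
$\alpha(x(t))\le2K\lambda$ for all $t\in E$. Also $\|f\|\le2\lambda$ a.e. on
$E$. By \eqref{speed} it follows that $\|\dot x\|\le K'\lambda$ a.e. on $E$.

Let $I$ be a component of $[0,T]\setminus E$, with endpoints $a<b$. Then
$a\in E$. We have $g\ge g(a)$ on $I$: if $g(\tau)<g(a)$ for some $\tau\in I$,
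a minimizer of $g$ on $[a,\tau]$ would belong to $E\cap I$. Hence
$J:=\int_I\|f\|\ge2\lambda(b-a)$, which implies
\[
J\le2\int_I(\|f\|-\lambda)^+ .
\]
From \eqref{head} we get $\|x(b)-x(a)\|\le2K\lambda(b-a)+J\le(K+1)J$. Since
$2\mu(b-a)\le J$, inequality \eqref{length} gives
\[
\int_I\|\dot x\|\le J+\int_I\|w\|\le J+\kappa(K+3)J\le2\kappa KJ
\le K'\int_I(\|f\|-\lambda)^+ .
\]
Summing over the components proves \eqref{major}.

Put $\psi:=\|\dot x\|/K'$ and $\phi:=\max\{\|f\|,\lambda_0\}$. By
\eqref{major}, $\int(\psi-\lambda)^+\le\int(\phi-\lambda)^+$ for
$\lambda\ge\lambda_0$. This extends to $0\le\lambda<\lambda_0$, because
$(u-\lambda)^+\le(u-\lambda_0)^++\lambda_0-\lambda$, with equality when
$u\ge\lambda_0$. The choices $\lambda=0$ and $\lambda=\|\phi\|_{L^\infty}$
give $\|\psi\|_{L^p}\le\|\phi\|_{L^p}$ for $p=1$ and $p=\infty$. For
$1<p<\infty$ the same inequality follows from
\[
u^p=p(p-1)\int_0^\infty(u-\lambda)^+\lambda^{p-2}\,d\lambda .
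\]
This proves \eqref{Lp}.
\end{proof}

The following corollary extends the finite-dimensional theorem of \cite{BB}.
It shows that the two preceding theorems apply to all weak solutions.

\begin{corollary}\label{c:strong}
Assume \eqref{H}. For every $x_0\in\overline{\dom A}$ and
$f\in L^1(0,T;H)$, the weak solution of \eqref{forced} issued from $x_0$ is
strong.
\end{corollary}

\begin{proof}
Let $x$ be this weak solution. Take step functions $f_k\to f$ in $L^1$, and
corresponding strong solutions $x_k$ with $x_k(0)\in\dom A$ and
$x_k(0)\to x_0$. By \eqref{contr}, $x_k\to x$ uniformly, so all these
functions take their values in one ball $\B(c,\kappa r)$.

Suppose first that $x_0\in\dom A$, and take $x_k(0)=x_0$. By \eqref{major} the
functions $\|\dot x_k\|$ are uniformly integrable. Thus $x$ is absolutely
continuous, that is, $x\in W^{1,1}(0,T;H)$. For $z^*\in A(z)$ and $s\le t$,
the inequality
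\[
\tfrac12\|x(t)-z\|^2-\tfrac12\|x(s)-z\|^2\le\int_s^t\langle f-z^*,x-z\rangle
\]
holds for $(x_k,f_k)$ and passes to the limit. Let $t$ be a Lebesgue point of
$f$ at which $x$ is differentiable. Then
$\langle f(t)-\dot x(t)-z^*,x(t)-z\rangle\ge0$ for all $(z,z^*)$ in the graph
of $A$. By maximality, $f(t)-\dot x(t)\in A(x(t))$.

In the general case, \eqref{length} and Fatou's lemma give
$\int_0^T\alpha(x)<\infty$. So $x(s)\in\dom A$ for arbitrarily small $s>0$,
and $x$ is strong on $[s,T]$ by the first case. By \eqref{length} again,
$\int_s^T\|\dot x\|$ is bounded independently of $s$. Since $x$ is continuous
at $0$, it is strong on $[0,T]$.
\end{proof}

\section{Strong Lyapunov functions and truncation}

We now take $H=\R^n$ and return to
\[
\dot x(t)\in F(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad
x(0)=x_0\in\overline{\dom A},
\]
with $F$ an $L$-Lipschitz Cusco multifunction and $A$ any maximal monotone
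operator. We fix $c,r,\mu$ as in \eqref{H} and use the terminology of
\cite{AHN}.

\begin{definition}
A solution of \eqref{di} is a continuous function on $[0,\infty)$, locally
absolutely continuous on $(0,\infty)$, that satisfies \eqref{di}. A closed set
$S\subset\overline{\dom A}$ is strong (respectively, weak) invariant if from
each of its points every (respectively, some) solution remains in $S$. An lsc
function $V:\R^n\to\R\cup\{+\infty\}$ is a strong Lyapunov function if
$V(x(t))\le V(x(0))$ for all solutions and all $t\ge0$.
\end{definition}

Solutions exist from every point of $\overline{\dom A}$, and each of them
satisfies \eqref{forced} for some measurable selection $f(t)\in F(x(t))$
\cite[Theorem 3.4 and Proposition 3.2]{AHN}. By \eqref{length}, $\dot x$ is
integrable near $0$, so $x$ is a strong solution of \eqref{forced} on every
interval $[0,T]$. We first put Theorem \ref{t:main} in a form that does not
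refer to the region visited by the solution.

\begin{proposition}\label{p:global}
There is a continuous nondecreasing function
$\Psi:[0,\infty)\to[1,\infty)$ such that every solution of \eqref{di}
satisfies
\begin{equation}\label{global}
\alpha(x(t))\le\Psi(\|x(t)\|)\big(1+\min\{\alpha(x_0),1/t\}\big)\qquad
\forall t>0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix an integer $k\ge1$ and put $b:=\sup_{y\in\B_{k+1}}\|F(y)\|$. Choose a
nonempty finite set $Z\subset\dom A$ such that each point of
$\overline{\dom A}\cap\B_{k+1}$ is within distance $1/4$ of $Z$. Let
$m:=b+\max_Z\alpha$.

Consider a solution and a time $t>0$ with $\|x(t)\|\le k$. If
$x([0,t])\subset\B_{k+1}$, put $s:=0$. Otherwise let $s$ be the last time
before $t$ at which $\|x(s)\|=k+1$, and pick $z\in Z$ with
$\|x(s)-z\|\le1/4$. The constant function $z$ solves \eqref{forced} with
forcing term $A^\circ(z)$. So \eqref{contr} gives
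\[
1\le\|x(t)-x(s)\|\le\tfrac14+\|x(t)-z\|\le\tfrac12+m(t-s),
\]
that is, $1/(t-s)\le2m$.

In both cases $x([s,t])\subset\B_{k+1}$, and Theorem \ref{t:main} applies with
$\kappa:=1+(\|c\|+k+1)/r$. It gives
\[
\alpha(x(t))\le K\max\big\{\mu,\ b,\ 2mr,\ \min\{\alpha(x_0),r/t\}\big\}
\le C_k\big(1+\min\{\alpha(x_0),1/t\}\big),
\]
where $C_k$ depends neither on the solution nor on $t$. It remains to choose
$\Psi$ with $\Psi\ge C_k$ on $[k-1,k]$ for every $k$.
\end{proof}

This proof uses only the local boundedness of $F$. The Lipschitz property
enters through the next lemma, which is proved by Filippov's iteration
\cite{Fi}.

\begin{lemma}\label{l:fil}
For every solution $x$ of \eqref{di} and every $y_0\in\overline{\dom A}$,
there is a solution $y$ issued from $y_0$ such that
$\|x(t)-y(t)\|\le e^{Lt}\|x_0-y_0\|$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $y^0:=x$, and let $f^0$ be its forcing term. Given $f^k$, let $y^{k+1}$ be
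the solution of \eqref{forced} issued from $y_0$ with forcing term $f^k$, and
put
\[
f^{k+1}(t):=\Pi_{F(y^{k+1}(t))}(f^k(t)).
\]
This function is measurable, because $(y,v)\mapsto\Pi_{F(y)}(v)$ is
continuous. We have $\|f^{k+1}-f^k\|\le L\|y^{k+1}-y^k\|$ a.e. By
\eqref{contr} and induction,
\[
\|y^{k+1}(t)-y^k(t)\|\le\|x_0-y_0\|\frac{(Lt)^k}{k!}.
\]
Hence $(y^k,f^k)$ converges in $L^\infty_{\rm loc}$ to a pair $(y,g)$, where
$y$ obeys the required estimate and $g\in F(y)$ a.e. The function $y$ is a
weak solution of \eqref{forced} with forcing term $g$, and it is strong by
Corollary \ref{c:strong}.
\end{proof}

\begin{theorem}\label{t:lyap}
Let $\Psi$ be as in Proposition \ref{p:global}. Differential inclusion
\eqref{di} has a strong Lyapunov function $V\ge0$ with $\dom V=\dom A$ such
that
\begin{equation}\label{equiv}
V(x)\le\|A^\circ(x)\|\le\Psi(\|x\|)(1+V(x))\qquad\forall x\in\dom A .
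\end{equation}
Moreover, every solution satisfies $V(x(t))\le1/t$ for all $t>0$.
\end{theorem}

\begin{proof}
The function $U(x):=\big(\alpha(x)/\Psi(\|x\|)-1\big)^+$ is lsc. Put
$V:=+\infty$ outside $\overline{\dom A}$, and for $x_0\in\overline{\dom A}$
put
\[
V(x_0):=\sup\{U(x(t)):t\ge0,\ x\text{ is a solution issued from }x_0\}.
\]
Then $V\ge U$. Also $V\le\alpha$, by \eqref{global} and because $U\le\alpha$.
This proves \eqref{equiv} and $\dom V=\dom A$.

Let $x$ be a solution and $t>0$. If $y$ is a solution issued from $x(t)$, then
$x|_{[0,t]}$ followed by $y$ is a solution issued from $x_0$. For all
$\tau\ge0$ this gives $U(y(\tau))\le V(x_0)$ and, by \eqref{global},
$U(y(\tau))\le1/(t+\tau)$. Hence $V(x(t))\le\min\{V(x_0),1/t\}$.

It remains to show that $V$ is lsc. Let $z_k\to x_0$ in $\overline{\dom A}$,
let $x$ be a solution issued from $x_0$, and let $t\ge0$. Lemma \ref{l:fil}
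provides solutions $y_k$ issued from $z_k$ with $y_k(t)\to x(t)$. Therefore
\[
U(x(t))\le\liminf_kU(y_k(t))\le\liminf_kV(z_k),
\]
and we take the supremum over $x$ and $t$.
\end{proof}

Part (ii) of the next corollary answers the question raised in the
introduction.

\begin{corollary}\label{c:trunc}
For real $k\ge0$, let $S_k:=\{x:V(x)\le k\}$ and
\[
\rho_k(x):=(1+k)\Psi(\|x\|)+2\|F(x)\|.
\]
\begin{itemize}
\item[(i)] Each $S_k$ is closed and strong invariant, and $A^\circ$ is bounded
on its bounded subsets. The union of the sets $S_k$ is $\dom A$, and $S_0$
contains the $\omega$-limit set of every solution.
\item[(ii)] If $x_0\in S_k$, in particular if $\|A^\circ(x_0)\|\le k$, then
\eqref{di} has the same solutions as
\begin{equation}\label{trunc2}
\dot x(t)\in F(x(t))-A(x(t))\cap\B_{\rho_k(x(t))}\quad\text{a.e.},\qquad
x(0)=x_0 .
\end{equation}
For each $T>0$ these solutions satisfy \eqref{trunc} with a common $M$, and
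they are equi-Lipschitz on $[0,T]$.
\item[(iii)] For any $x_0\in\overline{\dom A}$ and $k>0$, every solution of
\eqref{di} satisfies the inclusion in \eqref{trunc2} for a.e. $t\ge1/k$. In
particular, it is locally Lipschitz on $(0,\infty)$.
\end{itemize}
\end{corollary}

\begin{proof}
Assertion (i) is immediate from Theorem \ref{t:lyap}. By \eqref{speed} and
\eqref{equiv}, the element $f(t)-\dot x(t)$ of $A(x(t))$ has norm at most
$\rho_k(x(t))$ for a.e. $t$ such that $x(t)\in S_k$. The condition
$x(t)\in S_k$ holds for all $t\ge0$ in case (ii), and for all $t\ge1/k$ in
case (iii).

Finally, let $x_0\in\dom A$. By \eqref{head},
\[
\|x(t)-x_0\|\le(\alpha(x_0)+\|F(x_0)\|)t+L\int_0^t\|x-x_0\|.
\]
By Gronwall's lemma, all solutions issued from $x_0$ stay in one ball during
$[0,T]$. The function $\rho_k$ is bounded on that ball.
\end{proof}

By (i), a closed set $S\subset\dom A$ is weak invariant if and only if all the
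sets $S\cap S_k$ are. Each of these sets satisfies the boundedness hypothesis
of \cite[Theorem 4.7]{AHN}, whether or not $S$ does.

\section{Sharpness of the estimates}

Two standard examples show the role of hypothesis \eqref{H} and of the term
$1/t$. Let $A$ be an unbounded skew-adjoint linear operator, and let
$y\notin\dom A$. The bounded forcing term $f(t)=e^{-tA}y$ produces the weak
solution $x(t)=te^{-tA}y$, which lies outside $\dom A$ for all $t>0$. So
\eqref{H} cannot be dropped in infinite dimensions. Next, for
$A(x)=-x^{-p}$ on $(0,\infty)$, $p>0$, the unforced solution issued from $0$
has speed $((p+1)t)^{-p/(p+1)}$. So $1/t$ cannot be replaced in \eqref{global}
by $t^{-\gamma}$ with a fixed $\gamma<1$.

The rest of this section concerns the constant $K$. We consider the special
case
\begin{equation}\label{ball}
\dot x(t)\in\B_1-A(x(t))
\end{equation}
of \eqref{di} and construct a cascade. At each stage, a force of norm one
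excites a fast rotation by resonance while the solution drifts along an axis.
The solution then crosses a kink of a convex function, which turns part of the
rotation speed into a faster drift along a new axis.

\begin{proposition}\label{p:cascade}
Let $N\ge1$ be an integer, and let $q\ge2$, $n\ge3N+1$ and
$\kappa\ge30q^3\sqrt N$. There exist a maximal monotone operator $A$ in
$\R^n$, a point $c$, a solution $x$ of \eqref{ball} and a time $t>0$ such that
\[
A^\circ=0\text{ on }\B(c,1),\qquad x([0,t])\subset\B(c,\kappa),\qquad
\alpha(x(0))\le1,\qquad\alpha(x(t))\ge q^N .
\]
\end{proposition}

\begin{proof}
We use orthonormal coordinates $\eta_0,\dots,\eta_N\in\R$ and
$\xi_1,\dots,\xi_N\in\mathbb C$ on a subspace of $\R^n$ of dimension $3N+1$.
The curve will stay in this subspace. Let $u_j$ and $p_j$ be the unit vectors
of the coordinates $\eta_j$ and $\operatorname{Re}\xi_j$. Put
$\varphi:=q^{-2}$ and, for $1\le j\le N$,
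\[
a_j:=4q^{j+2},\qquad\nu_j:=q^{-1}u_{j-1}+p_j-u_j ,
\]
so that $\|\nu_j\|\le3/2$. Consider times $0=T_0<T_1<\dots<T_{N+1}=:T$, whose
gaps $\Delta_j:=T_{j+1}-T_j$ will be fixed below. Define
\[
\omega_j:=\frac{a_j+\pi-\varphi}{\Delta_{j-1}},\qquad
\sigma_j(t):=\omega_j(t-T_j)-\varphi .
\]
On $[T_{j-1},T_j]$ the phase $\sigma_j$ runs from $-a_j-\pi$ to $-\varphi$.

Let $\Omega$ be the skew-symmetric map that multiplies each $\xi_j$ by
$\ii\omega_j$ and annihilates the other coordinates. Let the
$\xi_j$-component $f_j$ of $f$ be $e^{\ii\sigma_j}$ when
$-a_j-\pi\le\sigma_j\le-\pi$, and $0$ otherwise. The other components of $f$
are zero. The functions $f_j$ have disjoint supports, so $\|f\|\le1$. We
define $x$ on $[0,T]$ by $x(0)=0$ and
\begin{equation}\label{curve}
\dot x=f-w,\qquad
w(t):=-u_0-\Omega x(t)+\sum_{1\le j\le N,\ T_j<t}q^j\nu_j .
\end{equation}

This linear system can be solved explicitly. We have $\dot\eta_j=q^j$ on
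$(T_j,T_{j+1})$, and $\dot\eta_j=0$ a.e. elsewhere. The coordinate $\xi_j$
vanishes on $[0,T_{j-1}]$, and
\begin{align}
\omega_j\xi_j&=\min\{\sigma_j+a_j+\pi,\ a_j\}\,e^{\ii\sigma_j}
&&\text{on }[T_{j-1},T_j],\label{before}\\
\dot\xi_j(t)&=e^{\ii\omega_j(t-T_j)}\big(\ii a_je^{-\ii\varphi}-q^j\big)
&&\text{for }t>T_j.\label{after}
\end{align}
In particular, $|\dot\xi_j-f_j|\le a_j+q^j\le\frac{17}4q^{j+2}$. For
$0\le j\le N$ it follows that
\begin{equation}\label{wbound}
\|w\|\le q^j+\frac{17}4\sum_{k=1}^{j+1}q^{k+2}\le9q^{j+3}
\qquad\text{on }(T_j,T_{j+1}).
\end{equation}
Hence $\|\dot x\|\le P:=10q^{N+3}$, whatever the gaps are. Put
$g_j(t):=\langle\nu_j,x(t)\rangle$ and $b_j:=g_j(T_j)$.

\medskip
\textbf{Claim.} The gaps can be chosen so that $\|x\|\le1$ on $[0,T]$ and, for
$1\le j\le N$,
\[
g_j\le b_j\ \text{ on }[0,T_j],\qquad g_j\ge b_j\ \text{ on }[T_j,T].
\]

The inequality on $[0,T_j]$ holds for all gaps. Indeed, $g_j$ is constant on
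$[0,T_{j-1}]$. On $[T_{j-1},T_j]$, by \eqref{before}, the function
$\omega_jg_j$ differs by a constant from $\gamma(\sigma_j)$, where
\[
\gamma(\sigma):=q^{j-2}\sigma+\min\{\sigma+a_j+\pi,\ a_j\}\cos\sigma .
\]
The function $\gamma$ increases on $[-\pi,-\varphi]$. For
$\sigma\in[-a_j-\pi,-\pi]$, the identity $a_j\varphi^2/2=2q^{j-2}$ gives
\[
\gamma(\sigma)\le a_j-\pi q^{j-2}<a_j-(2+\varphi)q^{j-2}\le\gamma(-\varphi).
\]

We turn to the inequality on $[T_j,T]$. On $(T_j,T_{j+1})$ we have
$\dot g_j=\operatorname{Re}\dot\xi_j-q^j$. By \eqref{after}, this is a fixed
continuous function of $\omega_j(t-T_j)$. Its value at $0$ is
\[
a_j\sin\varphi-2q^j\ge\tfrac34a_j\varphi-2q^j=q^j\ge2 .
\]
Recall that $\omega_j$ is determined by $\Delta_{j-1}$. We take
$\Delta_0\le1/(2P)$. We then choose $\Delta_1,\dots,\Delta_N$ in this order,
so small that
\[
\Delta_j\le\frac{\Delta_{j-1}}{4P}\qquad\text{and}\qquad
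\dot g_j\ge1\ \text{ on }(T_j,T_{j+1}).
\]
Then $g_j\ge b_j$ on $[T_j,T_{j+1}]$. Since
$\sum_{k>j}\Delta_k\le\Delta_j/(2P)$, for $t\in[T_{j+1},T]$ we have
\[
g_j(t)\ge b_j+\Delta_j-\tfrac32P\sum_{k>j}\Delta_k\ge b_j .
\]
Finally, $\|x\|\le PT\le2P\Delta_0\le1$. The claim is proved.

\medskip
By the claim and \eqref{curve}, we have $w(t)\in A_0(x(t))$ for all
$t\in[0,T]$, where
\[
A_0:=-u_0-\Omega+\sum_{j=1}^Nq^j\,
\partial\big(\langle\nu_j,\cdot\rangle-b_j\big)^+
\]
and $\partial$ is the subdifferential of convex analysis. The operator $A_0$
is monotone, and so is the set $\Gamma:=\{(x(t),w(t)):t\in[0,T]\}$.

Put $e:=(N+1)^{-1/2}\sum_{j=0}^Nu_j$ and $c:=(\kappa-1)e$. On $(T_j,T_{j+1})$,
inequality \eqref{wbound} gives
\[
-\langle w,e\rangle=\frac{q^j}{\sqrt{N+1}}\ge\frac{\|w\|}{9q^3\sqrt{N+1}} .
\]
The resulting inequality extends to all of $[0,T]$, because $w$ is
left-continuous on $(0,T]$ and continuous at $0$. Since
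$\kappa-1\ge18q^3\sqrt{N+1}$, for every $z\in\B(c,1)$ we get
\[
\langle w(t),x(t)-z\rangle\ge-(\kappa-1)\langle w(t),e\rangle-2\|w(t)\|\ge0 .
\]
Thus $\Gamma\cup(\B(c,1)\times\{0\})$ is monotone. Let $A$ be any maximal
monotone extension of it.

Then $A^\circ=0$ on $\B(c,1)$. The curve $x$, continued after $T$ with forcing
term $0$, solves \eqref{ball}, and it lies in $\B(c,\kappa)$ on $[0,T]$. We
have $-u_0\in A(0)$, so $\alpha(x(0))\le1$. On $(T_N,T)$ the forcing term
vanishes, and \eqref{speed} gives
$\alpha(x(t))\ge\|\dot x(t)\|\ge\dot\eta_N(t)=q^N$ for a.e. $t$ in this
interval.
\end{proof}

Let $\mathcal K(n,\kappa)$ be the smallest constant $K$ for which \eqref{main}
holds for all maximal monotone operators in $\R^n$, all $c,r,\mu$ as in
\eqref{H}, and all strong solutions with values in $\B(c,\kappa r)$.

\begin{theorem}\label{t:sharp}
There is an absolute constant $c_0>0$ such that, for all $n\ge4$ and
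$\kappa\ge240$,
\[
\Big(1+\frac{\kappa^2}n\Big)^{c_0n}\le\mathcal K(n,\kappa)
\le\Big(1+\frac{\kappa^2}n\Big)^{66n}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{t:main} with $d=n$. For the lower bound, put
\[
N:=\min\Big\{\Big\lfloor\frac{n-1}3\Big\rfloor,
\Big\lfloor\frac{\kappa^2}{240^2}\Big\rfloor\Big\}\ge1,\qquad
q:=\Big(\frac\kappa{30\sqrt N}\Big)^{1/3}\ge2 .
\]
In the example of Proposition \ref{p:cascade}, the maximum in \eqref{main} is
at most $1$. Hence $\mathcal K(n,\kappa)\ge q^N$.

If $N=\lfloor(n-1)/3\rfloor$, then $N\le n\le6N$ and
$1+\kappa^2/N=1+900q^6\le q^{16}$. Consequently $G_n(\kappa)\le q^{96N}$.
Otherwise $\kappa^2\le2\cdot240^2N$, and
\[
G_n(\kappa)\le e^{\kappa^2}\le q^{2\kappa^2}\le q^{480^2N}.
\]
In both cases $q^N\ge G_n(\kappa)^{c_0}$ with $c_0:=480^{-2}$.
\end{proof}

\end{document}
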